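# Sharp Worst-Case Bounds for the Information Operator in the Two-Way Semi-Linear Model

Claude

*Autonomous unpublished manuscript*

**ABSTRACT** Inference in the two-way semi-linear model (TW-SLM) for microarray data requires a well-conditioned information operator for the gene effects. For independent arrays with exchangeable intensities, Huang, Wang and Zhang (2005) established this when each normalization curve is fitted with $K=o(J^{1/2})$ basis functions, where $J$ is the number of genes. Under the same sampling assumption, we determine how large $K$ can be in the worst case over bases and intensity distributions. Our tool is a finite-sample inequality that compares the spectrum of the operator with that of the array design after random deletion of arrays.

Consider a fixed design that can lose rank when $m\ge2$ arrays are deleted, but not when fewer are. Good conditioning is guaranteed if and only if $K=o(J^{1-1/m})$. At $K\sim cJ^{1-1/m}$, the largest probability of singularity tends to $1-\exp(-\nu c^m)$, where $\nu$ counts the sets of $m$ arrays whose deletion lowers the rank. Below the threshold, the worst-case smallest eigenvalue follows an explicit staircase in $\log K/\log J$. Between its jumps, the staircase is attained by equally spaced splines with normal intensities. With normal errors and vanishing approximation error, the same threshold is necessary and sufficient for the asymptotic normality and normalization rate of least squares to hold for every basis.

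KEY WORDS: breakdown number; exchangeability; identifiability; leverage; microarray; random matrix; semiparametric regression; spline.

## 1. Introduction

The log-ratios on a two-color microarray carry an intensity-dependent bias, which must be estimated from the same spots that measure the gene effects. The TW-SLM of Huang, Wang and Zhang (2005), hereafter HWZ, fits one normalization curve for each of $n$ arrays jointly with the effects of $J$ genes. A richer basis reduces the bias of the curves, but it also absorbs information about the genes. How rich the basis may be is decided by the smallest eigenvalue of a random information operator.

Huang and Zhang (2005) analyzed the model when the number $K$ of basis functions is small relative to $n$. Fan, Peng and Huang (2005) treated a related model with genes replicated within arrays. HWZ allowed $n$ to be fixed and the basis to be arbitrary, provided that $K=o(J^{1/2})$. This restriction is the reason why their examples need curves of smoothness greater than $1/2$. The later matrix Chernoff inequality (Tropp 2012) gives a larger exponent for some designs and a smaller one for others. We know of no published lower bound.

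There is a simple way in which a basis can do harm. If the curve on an array can be moved at one gene without moving at any other, then that gene has in effect lost the array. A basis of size $K$ can do this to a fraction $K/J$ of the genes. A general basis acts in a more complicated way, since it couples the genes and the smoothers of different arrays do not commute.

We prove that the simple mechanism is nevertheless the worst one. The expected number of unidentified directions, and the expected number of eigenvalues below any level, are bounded by the corresponding quantities for randomly deleted arrays. From this we obtain the exact range of $K$ for every fixed design, and the worst-case efficiency within that range. A separate argument gives the exact probability of failure at the threshold. It shows that failure there is caused, with probability tending to one, by a single gene of high leverage on several arrays. Our lower bounds concern the fitted model and its least squares estimator. They are not minimax bounds over smoothness classes.

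Section 2 introduces the model and the design quantities. Section 3 contains the results and relates them to matrix concentration inequalities. Section 4 evaluates them for standard designs, and Section 5 discusses their scope. All proofs are in the Appendix.

## 2. The model and its information operator

### 2.1. The two-way semi-linear model

Let $\boldsymbol y_i,\boldsymbol x_i\in\mathbb R^J$ hold the log-ratios and log-intensities on array $i$, and let $z_i\in\mathbb R^d$ be its nonrandom design vector. The model is
$$
\boldsymbol y_i=\beta z_i+f_i(\boldsymbol x_i)+\boldsymbol\varepsilon_i,\qquad i=1,\dots,n. \tag{1}
$$
Here $f_i$ acts coordinatewise, and $\beta$ belongs to the space $\Omega$ of $J\times d$ matrices whose columns sum to zero. We give $\Omega$ the inner product $\langle b,b_1\rangle=\operatorname{tr}(b'b_1)$ and the corresponding norm. For operators, $\|\cdot\|$ is the spectral norm and $\|\cdot\|_2$ is the Hilbert–Schmidt norm. The vector of ones is $\mathbf 1$, and $\mathbf e_j$ is the $j$th coordinate vector.

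We assume that $Z_n=\sum_i z_iz_i'$ is nonsingular. After replacing $z_i$ by $Z_n^{-1/2}z_i$ and $\beta$ by $\beta Z_n^{1/2}$, we may take
$$
\sum_{i=1}^n z_iz_i'=I_d. \tag{2}
$$

The curve $f_i$ is fitted in a linear space $S_i$ that contains the constants. Let $Q_i$ be the orthogonal projection onto $\{f(\boldsymbol x_i):f\in S_i\}$, and put $P_i=Q_i-\mathbf 1\mathbf 1'/J$. The semiparametric least squares estimator (SLSE) solves
$$
\Lambda\widehat\beta=\sum_i(I-Q_i)\boldsymbol y_iz_i',\qquad
\widehat f_i(\boldsymbol x_i)=Q_i(\boldsymbol y_i-\widehat\beta z_i),
$$
where the information operator on $\Omega$ is
$$
\Lambda b=\sum_i(I-Q_i)bz_iz_i',\qquad\text{that is,}\qquad
\Lambda=I-\sum_iP_i\otimes z_iz_i'. \tag{3}
$$
If $\Lambda$ is singular, we take the solution of least norm.

Let $\widehat\lambda\in[0,1]$ be the smallest eigenvalue of $\Lambda$. The gene effects are identifiable in the fitted model exactly when $\widehat\lambda>0$. With uncorrelated errors of variance $\sigma^2$, the contrast $\langle b,\widehat\beta\rangle$ then has conditional variance $\sigma^2\langle b,\Lambda^{-1}b\rangle$, against $\sigma^2\|b\|^2$ when the curves are known. Thus $\widehat\lambda$ is the lowest efficiency of any contrast. Also, $1-\widehat\lambda$ is the contraction factor of the Gauss–Seidel algorithm of HWZ.

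### 2.2. Designs with missing arrays

For $T\subset\{1,\dots,n\}$, the information left after deleting the arrays in $T$ is $Z(T)=\sum_{i\notin T}z_iz_i'$. Define
$$
\lambda_k=\min_{|T|\le k}\lambda_{\min}\{Z(T)\},\qquad m=\min\{k:\lambda_k=0\}. \tag{4}
$$
Call $T$ *critical* if $|T|=m$ and $Z(T)$ is singular, and let $\nu$ be the number of critical sets. With $\kappa=\max_i\|z_i\|^2$, we have $\lambda_1=1-\kappa$ and $\lambda_k\ge1-k\kappa$.

These quantities are familiar from the study of missing data. Ghosh (1979) considered designs that remain estimable after observations are lost. For microarrays, $m$ is known as the *breakdown number* (Latif, Bretz and Brunner 2009; Bailey, Schiffl and Hilgers 2013). In frame theory, $1-\lambda_k$ is the worst error under $k$ erasures (Holmes and Paulsen 2004). No data are missing in (1), but the same quantities turn out to govern $\Lambda$.

## 3. Theoretical results

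We number the first four conditions as in HWZ.

**Condition I:** *The vectors $\boldsymbol x_1,\dots,\boldsymbol x_n$ are independent, and each has exchangeable coordinates. The space $S_i$ depends on the intensities only through the unordered values in $\boldsymbol x_i$.*

The word "unordered" makes explicit a symmetry that the proofs of HWZ use. The $P_i$ are then independent, and each is exchangeable: its law is unchanged when one permutation is applied to its rows and columns. Hence $EP_i$ has a constant diagonal and a constant off-diagonal. Since $P_i\mathbf 1=0$, it follows, as in Lemma 3 of HWZ, that
$$
EP_i=\frac{E\operatorname{tr}P_i}{J-1}\,(I-\mathbf 1\mathbf 1'/J). \tag{5}
$$

**Condition II:** *$\kappa\le\kappa^*$ for a constant $\kappa^*<1$.*

**Condition III:** *$K^*\equiv\max_iE\operatorname{tr}P_i=o(J^{1/2})$.*

For a fixed design, Condition II says that $m\ge2$. Condition III is the one we shall replace.

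**Condition IV:** *$\rho^*\equiv\max_iE\|(I-Q_i)f_i(\boldsymbol x_i)\|^2/(J-1)\to0$.*

**Condition V:** *Given the intensities, the $\boldsymbol\varepsilon_i$ are independent centered normal vectors. Their covariance matrices lie between $\sigma_*^2I$ and $\sigma^{*2}I$, for constants $0<\sigma_*\le\sigma^*$.*

Conditions IV and V are used only in Section 3.4. Let $\mathcal M(K)$ be the class of all choices of intensity distributions and spaces $S_i$ that satisfy Condition I and have $K^*\le K$. Two examples provide the lower bounds.

**Example 1.** Let the $x_{ij}$ be independent and uniform on $(0,1)$. Let $S_i$ be spanned by the constant and by one bump at each $x_{ij}\le K/J$, narrow enough to vanish at the other intensities. This model belongs to $\mathcal M(K)$.

**Example 2.** Let the $x_{ij}$ be independent standard normal variables. Let $S_i$ consist of the splines of a fixed degree $d^*$ with knots at the multiples of $h$, restricted to the range of the data. This is a case of Example 1 of HWZ. The expected range is $O(\sqrt{\log J})$, so $K^*=O(\sqrt{\log J}/h)$ for $h\le1$.

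### 3.1. Comparison with randomly deleted arrays

Let $T_p$ contain each array independently with probability $\min(p,1)$. For a symmetric operator $M$, let $\operatorname{nul}M$ be the dimension of its kernel, and let $N(M,t)$ be the number of its eigenvalues strictly below $t$.

**Theorem 1.** *Let $n$, $d$ and $J\ge2$ be arbitrary, and let $0<K\le J-1$. Put $p=K/(J-1)$ and $q=K/J$.*

(i) *For every model in $\mathcal M(K)$,*
$$
E\operatorname{nul}\Lambda\le(J-1)\,E\operatorname{nul}Z(T_p). \tag{6}
$$

(ii) *For every model in $\mathcal M(K)$, every real $t$ and every $0<\epsilon\le1/2$,*
$$
EN(\Lambda,t-2\epsilon)\le(J-1)\,EN\{Z(T_{p/\epsilon^2}),t\}. \tag{7}
$$

(iii) *In Example 1, $E\operatorname{nul}\Lambda\ge(J-1)E\operatorname{nul}Z(T_q)$, and*
$$
P\{\widehat\lambda\le t\}\ge1-\exp\big[-JP\{\lambda_{\min}Z(T_q)\le t\}\big]. \tag{8}
$$

Thus (6) is exact apart from the difference between $K/J$ and $K/(J-1)$. It yields a criterion for identifiability in which $n$ may grow and $K$ may be proportional to $J$.

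**Corollary 1.** *Fix $d$, and let the design and $0<K\le J-1$ vary with $J$, with $n=O(J)$. Then $\sup_{\mathcal M(K)}P\{\widehat\lambda=0\}\to0$ if and only if*
$$
J\,P\{Z(T_{K/J})\text{ is singular}\}\to0.
$$

### 3.2. The smallest eigenvalue

Proposition 1 of HWZ gives $\widehat\lambda=\lambda_1+o_P(1)$ under Conditions I and III. This is the first step of a staircase.

**Theorem 2.** *Let $k\ge1$ be an integer and let $0<K\le J-1$.*

(i) *For every design, every model in $\mathcal M(K)$ and every $0<\epsilon\le1$,*
$$
P\{\widehat\lambda<\lambda_k-\epsilon\}\le dJ\left\{\frac{32\,dK}{\epsilon^3(J-1)}\right\}^{k+1}. \tag{9}
$$

(ii) *In Example 1, $P\{\widehat\lambda\le\lambda_k\}\ge1-\exp(-K^k/J^{k-1})$.*

(iii) *Fix $d$ and $k$, and let the design vary arbitrarily with $J$. In Example 2, let $h=J^{-\gamma+o(1)}$ with $(k-1)/k<\gamma<1$. Then $P\{\widehat\lambda\le\lambda_k\}\to1$. If also $\gamma<k/(k+1)$, then $\widehat\lambda=\lambda_k+o_P(1)$.*

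For fixed $d$, the worst-case efficiency is therefore $\lambda_k+o_P(1)$ throughout the range
$$
J^{(k-1)/k}\ll K\ll J^{k/(k+1)},
$$
whatever the number of arrays. It can change only at the exponents $1/2,2/3,3/4,\dots$, and at each of them one more array is in effect lost. By part (iii), ordinary splines attain this worst case.

### 3.3. The critical dimension

For a fixed design the staircase reaches zero at $K\asymp J^{1-1/m}$. Suppose that some gene $j$ has leverage $(Q_i)_{jj}\ge1-\tau$ on every array of a critical set $T$. Evaluating $\Lambda$ at $(\mathbf e_j-\mathbf 1/J)a'$, where $Z(T)a=0$, gives $\widehat\lambda\le\tau J/(J-1)$. At the critical dimension there is a converse.

**Theorem 3.** *Fix a design with $m\ge2$, and let $K/J^{1-1/m}\to c\in(0,\infty)$. Let $F_\tau$ be the event that, for some gene $j$ and some critical set $T$, we have $(Q_i)_{jj}\ge1-\tau$ for all $i\in T$.*

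(i) *For each $0<\tau<1$ there is $t>0$, depending only on $\tau$ and the design, such that*
$$
\sup_{\mathcal M(K)}P(\{\widehat\lambda\le t\}\setminus F_\tau)\to0.
$$

(ii) *Moreover,*
$$
\lim_{J\to\infty}\sup_{\mathcal M(K)}P\{\widehat\lambda=0\}
=\lim_{t\downarrow0}\limsup_{J\to\infty}\sup_{\mathcal M(K)}P\{\widehat\lambda\le t\}
=1-e^{-\nu c^m}. \tag{10}
$$

In this range, near singularity of an operator of dimension $d(J-1)$ can thus be detected from the diagonals of the $n$ smoothing matrices.

### 3.4. Distribution of $\widehat\beta$ and convergence of $\widehat f_i$

Let $\sigma^2(b)$ be the variance of $\langle b,\widehat\beta\rangle$ given the intensities. The main asymptotic conclusions of HWZ, in their Theorems 2 and 3, are
$$
\sup_{0\ne b\in\Omega}\ \sup_x\left|P\left\{\frac{\langle b,\widehat\beta-\beta\rangle}{\sigma(b)}\le x\right\}-\Phi(x)\right|\to0 \tag{11}
$$
and, uniformly in $i$,
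$$
\|\widehat f_i(\boldsymbol x_i)-f_i(\boldsymbol x_i)\|^2/J=O_P\{\rho^*+(K^*+1)/J\}. \tag{12}
$$

**Theorem 4.** (i) *Fix $d$ and $k\ge1$, and let the design vary with $J$ subject to $\liminf\lambda_k>0$. If Conditions I, IV and V hold and $K^*=o(J^{k/(k+1)})$, then (11) and (12) hold.*

(ii) *Fix a design with $m\ge2$ and a positive sequence $K=K_J$. Each of (11) and (12) holds for all sequences of models in $\mathcal M(K)$ satisfying Conditions IV and V if and only if*
$$
K=o(J^{1-1/m}). \tag{13}
$$
*If (13) is violated, both can fail with $\beta=0$, linear curves and standard normal errors, on an event where $\Lambda$ is invertible.*

(iii) *Fix a design with $m\ge2$ and assume Condition V. In Example 2, let the $f_i$ be uniformly Hölder on $\mathbb R$ with exponent $0<\alpha\le1$, and use the bandwidth $h=(\sqrt{\log J}/J)^{1/(2\alpha+1)}$ of HWZ. If $\alpha>1/(2m-2)$, then (11) and (12) hold. If $\alpha<1/(2m-2)$, then $\Lambda$ is singular with probability tending to one.*

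Under Condition II, part (i) applies with $k=\lceil1/\kappa^*\rceil-1$. Condition III may therefore be replaced by
$$
K^*=o\big(J^{1-1/\lceil1/\kappa^*\rceil}\big),
$$
still with no restriction on $n$. Part (ii), applied to a direct comparison on $\lceil1/\kappa^*\rceil$ arrays, shows that no weaker bound suffices. In particular, Condition III is best possible precisely when $\kappa^*\ge1/2$.

### 3.5. An inequality for sums of random matrices

The upper bounds in Theorem 1 use only independence and the first moment (5). We state them in a general form, which also covers symmetric smoothers that are not projections. Write $n_+(M)$ for the number of positive eigenvalues of $M$.

**Proposition 1.** *Let $X_1,\dots,X_n$ be independent symmetric $D\times D$ random matrices with $0\le X_i\le I$ and $EX_i\le p_iI$, where $0<p_i\le1$. Let $B_1,\dots,B_n$ be fixed nonnegative-definite $d\times d$ matrices. For independent uniform $(0,1)$ variables $U_i$ and $0<\epsilon<1$, put*
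$$
\xi_i=1\{U_i\le p_i\},\qquad \eta_i=(1-\epsilon+\epsilon U_i/p_i)^{-1}.
$$
*Then, for every real $t$,*
$$
En_+\Big(\sum_iX_i\otimes B_i-tI\Big)\le D\,En_+\Big(\sum_i\eta_iB_i-tI\Big), \tag{14}
$$
$$
E\operatorname{nul}\sum_i(I-X_i)\otimes B_i\le D\,E\operatorname{nul}\sum_i(1-\xi_i)B_i. \tag{15}
$$

For $d=1$ and $B_i=1$, (14) says that the mean spectral distribution of $\sum_iX_i$ is stochastically smaller than the law of the scalar sum $\sum_i\eta_i$.

### 3.6. Relationship to matrix concentration inequalities

The matrix Chernoff bound (Tropp 2012, Theorem 1.1), applied to (3), gives
$$
P\{\widehat\lambda\le1-s\}\le dJ(ep/s)^{s/\kappa},\qquad s\ge p.
$$
At $K=J^\gamma$ this yields $\widehat\lambda\ge1-\kappa/(1-\gamma)-o_P(1)$, which is informative for $\gamma<1-\kappa$. It finds the right threshold exponent when $m=1/\kappa$, as in direct comparison and reference designs, and too small an exponent otherwise. Even when $m=1/\kappa$, its bound tends to zero as $\gamma$ approaches the threshold, whereas the true worst case stays at $\lambda_{m-1}$.

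Brailovskaya and van Handel (2024) and Tropp (2026) compare independent sums with Gaussian matrices. Their error terms involve the size of the summands and the logarithm of the dimension, and do not vanish for a fixed design. Au, Cébron, Dahlqvist, Gabriel and Male (2021) describe normalized traces of permutation-invariant matrices, which are insensitive to a few extreme eigenvalues. Over finite fields, a rank estimate for tensor products of random subspaces with uniformly random vectors appears as Lemma 3.9 of reference 16.

Several classical ideas enter our proofs. Summands are replaced one at a time, as in Lindeberg's method. The extremal role of Bernoulli variables in the scalar case goes back to Hoeffding (1963). Eigenvalues are counted by the principle of Birman (1961) and Schwinger (1961). Lemma 2 below is a variant of the calculation used for the randomized Kaczmarz method (Strohmer and Vershynin 2009).

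## 4. Some standard designs

When each array compares two samples, the design is a graph on the samples and $m$ is its edge connectivity. Table 1 lists the resulting thresholds.

Table 1: Exponents of $J$ up to which $\Lambda$ is guaranteed to be well conditioned. Condition III gives $1/2$ in every row.

| Design | $m$ | Matrix Chernoff | Sharp exponent |
|---|---|---|---|
| Direct comparison, $n\ge2$ arrays | $n$ | $1-1/n$ | $1-1/n$ |
| Reference design, smallest group $n_0\ge2$ | $n_0$ | $1-1/n_0$ | $1-1/n_0$ |
| Single loop, $n\ge3$ arrays | $2$ | $1/n$ | $1/2$ |
| All pairs of $v\ge3$ samples | $v-1$ | $1-2/v$ | $1-1/(v-1)$ |
| $n=2d$, any $d$ of the $z_i$ independent | $d+1$ | at most $1/2$ | $1-1/(d+1)$ |

The Apo A1 experiment analyzed by HWZ is a reference design with two groups of eight arrays. For this design $m=8$, $\nu=2$, and $\lambda_k=1-k/8$ for $k\le8$. The asymptotic theory extends to $K=o(J^{7/8})$, and the smoothness boundary in Theorem 4(iii) is $1/14$. A single loop stays at $J^{1/2}$ however long it is.

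Corollary 1 also gives the number of arrays needed when $K=qJ$, with $d$ and $0<q<1$ fixed. Every design loses rank if fewer than $d$ arrays survive. A design in which any $d$ of the $z_i$ are independent loses rank only then. This event has probability of order $n^{d-1}q^n$. So, for $n=O(J)$, identifiability can be guaranteed by a suitable design exactly when $Jn^{d-1}q^n\to0$.

## 5. Discussion

HWZ proved their theorems for arbitrary bases, and (13) marks the end of the range in which theorems of that generality can hold for a fixed design. It also gives the breakdown number a second use: a design chosen to survive the loss of arrays also tolerates flexible normalization.

A particular basis may behave better than the worst case. Theorem 3 shows that keeping the leverages away from one removes the failure at the critical dimension. We have not determined how much further this remedy extends. The constant in (10) is proved only for fixed designs. When $K=J^{1-o(1)}$, Corollary 1 remains sharp for identifiability, but the eigenvalue bounds (7) and (8) differ by the factor $\epsilon^{-2}$ in the deletion probability. Independence of the arrays is used throughout.

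## 6. Appendix

We prove Proposition 1 first, and then the four theorems in order. The proposition rests on a comparison for a single summand.

**Lemma 1.** *Let $A$ be a fixed symmetric matrix and $V$ a fixed matrix. Let $X$ be a random symmetric matrix with $0\le X\le I$ and $EX\le pI$, where $0<p\le1$. Define $\xi$ and $\eta$ from $p$ as in Proposition 1. Then*
$$
En_+(A+VXV')\le En_+(A+\eta VV'). \tag{16}
$$
*If $A\ge0$, then also*
$$
E\operatorname{nul}\{A+V(I-X)V'\}\le E\operatorname{nul}\{A+(1-\xi)VV'\}. \tag{17}
$$

**Proof.** For any symmetric $M$, $n_+(M-\delta I)$ increases to $n_+(M)$ as $\delta\downarrow0$. By monotone convergence it suffices to prove (16) for invertible $A$.

Put $G=-V'A^{-1}V$. The two Schur complements of
$$
\begin{pmatrix}A&VX^{1/2}\\X^{1/2}V'&-I\end{pmatrix}
$$
give, by Sylvester's law of inertia,
$$
n_+(A+VXV')=n_+(A)+n_+(X^{1/2}GX^{1/2}-I). \tag{18}
$$
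The same identity holds with $\eta I$ in place of $X$. If $g_l$ are the eigenvalues of $G$, it follows that
$$
En_+(A+\eta VV')-n_+(A)=\sum_lP\{\eta g_l>1\}
=\sum_l\min\{1,\ p(g_l-1+\epsilon)_+/\epsilon\}. \tag{19}
$$

Split the positive part of $G-(1-\epsilon)I$ spectrally as $G_1+G_2$, where $G_1$ carries the eigenvalues up to $\epsilon/p$ and $G_2$ carries the larger ones. Since $X\le I$,
$$
X^{1/2}GX^{1/2}-I\le(X^{1/2}G_1X^{1/2}-\epsilon I)+X^{1/2}G_2X^{1/2}.
$$
The first term on the right has at most $\operatorname{tr}(XG_1)/\epsilon$ positive eigenvalues. Adding the second increases this number by at most $\operatorname{rank}G_2$. The last term of (18) therefore has expectation at most $p\operatorname{tr}G_1/\epsilon+\operatorname{rank}G_2$, which equals (19). This proves (16).

For (17), let $R=I-X$, and let $W$ be the orthogonal projection onto $V'(\ker A)$. The kernel of $A+VRV'$ consists of the $w\in\ker A$ with $R^{1/2}V'w=0$. Hence
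$$
\operatorname{nul}(A+VRV')=\operatorname{nul}A-\operatorname{rank}(WRW).
$$
Since $0\le WRW\le I$,
$$
E\operatorname{rank}(WRW)\ge E\operatorname{tr}(WR)\ge(1-p)\operatorname{rank}W.
$$
Both inequalities are equalities when $X=\xi I$. This gives (17). ∎

**Proof of Proposition 1.** Take the $U_i$ independent of the $X_i$. Apply Lemma 1 with $V=I_D\otimes B_i^{1/2}$ and $X=X_i\otimes I_d$, conditionally on the other summands. It shows that replacing $X_i$ by $\eta_iI_D$ in (14), or by $\xi_iI_D$ in (15), does not decrease the expectation. After $n$ replacements the matrix consists of $D$ identical diagonal blocks. ∎

**Proof of Theorem 1.** Regard the $P_i$ as operators on $\mathbf 1^\perp$. By (5), Proposition 1 applies with $D=J-1$, $p_i=p$ and $B_i=z_iz_i'$. Then (15) is (6), and (14) gives
$$
EN(\Lambda,s)\le(J-1)\,EN\Big\{\sum_i(1-\eta_i)z_iz_i',\ s\Big\}
$$
for every $s$. Let $T=\{i:U_i\le p/\epsilon^2\}$. We have $\eta_i\le(1-\epsilon)^{-1}\le1+2\epsilon$ for $i\in T$, and $\eta_i\le\epsilon$ for $i\notin T$. By (2), $\sum_i(1-\eta_i)z_iz_i'\ge Z(T)-2\epsilon I$. Taking $s=t-2\epsilon$ proves (7).

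For (iii), put $u_j=\mathbf e_j-\mathbf 1/J$. If $\mathbf e_j$ lies in the range of $Q_i$ for all $i\in T$, then so does $u_j$, and
$$
\langle u_ja',\Lambda(u_ja')\rangle\le\|u_j\|^2\,a'Z(T)a,\qquad a\in\mathbb R^d. \tag{20}
$$
In Example 1 this applies to $T^{(j)}=\{i:x_{ij}\le q\}$, and these $J$ sets are independent copies of $T_q$. Thus $\widehat\lambda\le\min_j\lambda_{\min}Z(T^{(j)})$, which gives (8). Since $u_2,\dots,u_J$ are linearly independent, (20) also gives $\operatorname{nul}\Lambda\ge\sum_{j\ge2}\operatorname{nul}Z(T^{(j)})$. ∎

**Proof of Corollary 1.** Let $\pi(r)$ be the probability that $Z(T_r)$ is singular. Comparing the probabilities of each subset gives $\pi(p)\le(p/q)^n\pi(q)$. Here $(p/q)^n=\{J/(J-1)\}^n$ is bounded. By (6) and (8), the supremum lies between $1-e^{-J\pi(q)}$ and $dJ(p/q)^n\pi(q)$. ∎

We shall twice use the following coupling. Given its size, an exchangeable random set of genes is distributed as an initial segment of a uniformly random ordering. A *Bernoulli set*, which contains each gene independently with a common probability, is an initial segment of binomial length. Using the same ordering for both makes the smaller set a subset of the larger.

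**Proof of Theorem 2.** (i) Put $r=16K/\{\epsilon^2(J-1)\}$. Apply (7) with $\epsilon/4$ in place of $\epsilon$ and $t=\lambda_k-\epsilon/2$. This gives
$$
P\{\widehat\lambda<\lambda_k-\epsilon\}\le dJ\,P\{\lambda_{\min}Z(T_r)<\lambda_k-\epsilon/2\}.
$$
For $T'\subset T$ we have $Z(T)\ge Z(T')-\sum_{i\in T\setminus T'}\|z_i\|^2I$. On the event on the right, therefore,
$$
\sum_{i\in T_r\setminus T'}\|z_i\|^2>\epsilon/2\qquad\text{for every }T'\subset T_r\text{ with }|T'|\le k.
$$
Consider the sum of $\|z_{i_1}\|^2\cdots\|z_{i_{k+1}}\|^2$ over ordered tuples of distinct elements of $T_r$. Summing over one index at a time shows that it exceeds $(\epsilon/2)^{k+1}$ on this event. Its expectation is at most $(dr)^{k+1}$, because $\sum_i\|z_i\|^2=d$. Markov's inequality gives (9).

(ii) Let $T$ attain the minimum that defines $\lambda_k$. Then $P\{T_q\supset T\}\ge q^k$, and (8) applies.

(iii) Put $w=(d^*+1)h$. Let $H_i$ be the set of genes whose intensity on array $i$ is more than $w$ away from all the others. At every point some B-spline is positive, and its support has length $w$. Thus $\mathbf e_j$ is in the range of $Q_i$ for $j\in H_i$.

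Let $\phi$ be the normal density, and choose $x_0>w$ with $2Jw\,\phi(x_0-w)=1/\log J$. Since $0<\gamma<1$, we have $x_0\asymp\sqrt{\log J}$ and $wx_0\to0$. The number of intensities above $x_0$ is binomial, with mean
$$
J\{1-\Phi(x_0)\}\sim J\phi(x_0)/x_0=J^{\gamma+o(1)}.
$$
Given that a gene lies above $x_0$, it has a neighbor within distance $w$ with probability at most $1/\log J$. Fix $\gamma'$ with $(k-1)/k<\gamma'<\gamma$. The inequalities of Chebyshev and Markov give $P\{|H_i|\ge2J^{\gamma'}\}\to1$.

Take $T$ as in (ii). By the coupling, with probability tending to one the sets $H_i$, $i\in T$, contain independent Bernoulli sets with parameter $J^{\gamma'-1}$. These have a common gene with probability at least $1-\exp(-J^{1-k(1-\gamma')})\to1$. By (20), $P\{\widehat\lambda\le\lambda_k\}\to1$. The last assertion follows from (9), since $K^*\le J^{\gamma+o(1)}$. ∎

Two further lemmas are required for Theorem 3.

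**Lemma 2.** *For a model in $\mathcal M(K)$ and $p=K/(J-1)$, any product $M$ of the matrices $P_i$ that involves $l$ distinct indices satisfies $E\|M\|_2^2\le Jp^l$.*

**Proof.** Build the product from the right, starting with $I$. If the index $i$ has not occurred in the current product $M$, then independence and (5) give
$$
E\|P_iM\|_2^2=E\operatorname{tr}\{M'(EP_i)M\}\le pE\|M\|_2^2.
$$
If it has occurred, use $\|P_iM\|_2\le\|M\|_2$. ∎

**Lemma 3.** *Let $X$ and $Y$ be independent exchangeable symmetric $J\times J$ matrices with $0\le X,Y\le I$ and $X\mathbf 1=Y\mathbf 1=0$. Suppose that $E\operatorname{tr}X\le Jp$ and $E\operatorname{tr}Y\le Jr$, where $p\to0$, $r\to0$ and $Jpr=O(1)$. Then*
$$
\|Y^{1/2}XY^{1/2}\|=\max_jX_{jj}Y_{jj}+o_P(1).
$$

**Proof.** Write $X=D+X^\circ$, where $D$ is the diagonal part, and let $Y^\circ$ be the off-diagonal part of $Y$. Put $\mu_2=EX_{12}^2$, $\mu_3=EX_{12}X_{13}$ and $\mu_4=EX_{12}X_{34}$. Write $(J)_l=J(J-1)\cdots(J-l+1)$. Since $X^\circ\mathbf 1=-D\mathbf 1$,
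$$
\begin{aligned}
(J)_2\mu_2&=E\|X^\circ\|_2^2\in[0,Jp],\\
(J)_2\mu_2+(J)_3\mu_3&=E\|X^\circ\mathbf 1\|^2\in[0,Jp],\\
2(J)_2\mu_2+4(J)_3\mu_3+(J)_4\mu_4&=E(\operatorname{tr}X)^2\in[0,J^2p].
\end{aligned}
$$
Hence $\mu_2$, $|\mu_3|$ and $|\mu_4|$ are all $O(p/J)$.

Let $\Gamma=\mathbf 1\mathbf 1'-I$. By exchangeability,
$$
\begin{aligned}
EX^\circ_{jk}X^\circ_{ls}=\Gamma_{jk}\Gamma_{ls}\big\{&\mu_4+(\mu_3-\mu_4)(\delta_{jl}+\delta_{js}+\delta_{kl}+\delta_{ks})\\
&+(\mu_2-2\mu_3+\mu_4)(\delta_{jl}\delta_{ks}+\delta_{js}\delta_{kl})\big\}.
\end{aligned}
$$
Multiply by $Y_{kl}Y_{sj}$ and sum over all indices. Using $\Gamma Y=Y\Gamma=-Y$, we find
$$
\begin{aligned}
E\big(\|Y^{1/2}X^\circ Y^{1/2}\|_2^2\mid Y\big)
={}&\mu_4\operatorname{tr}Y^2+4(\mu_3-\mu_4)\sum_jY_{jj}^2\\
&+(\mu_2-2\mu_3+\mu_4)\sum_{j\ne k}(Y_{jk}^2+Y_{jj}Y_{kk}).
\end{aligned}
$$
This is $O(p/J)(\operatorname{tr}Y)^2=O_P(Jpr^2)=o_P(1)$. Therefore
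$$
\|Y^{1/2}XY^{1/2}\|=\|Y^{1/2}DY^{1/2}\|+o_P(1)=\|D^{1/2}YD^{1/2}\|+o_P(1).
$$
Finally, $EY_{12}^2\le r/(J-1)$, so
$$
E\big(\|D^{1/2}Y^\circ D^{1/2}\|_2^2\mid X\big)\le\frac{r(\operatorname{tr}X)^2}{J-1}=O_P(Jp^2r)=o_P(1).
$$
Removing $Y^\circ$ leaves the diagonal matrix with entries $X_{jj}Y_{jj}$. ∎

We also record a property of a critical set $T$. For each $i\in T$, the matrix $Z(T)+z_iz_i'$ is nonsingular by the minimality of $m$. Hence
$$
\ker Z(T)\text{ is spanned by one unit vector }a,\quad\text{and }a'z_i\ne0\text{ for all }i\in T. \tag{21}
$$

**Proof of Theorem 3.** It suffices to prove the upper bounds along an arbitrary sequence of models in $\mathcal M(K)$. With $p=K/(J-1)$, we have $Jp^m\to c^m$ and $p\to0$. Constants $C$ depend only on the design.

*Step 1: reduction to $m$ arrays.* Let $A_T=\sum_{i\in T}P_i\otimes z_iz_i'$ and $s=\max_{|T|=m}\|A_T\|$. Fix an integer $L\ge1$ and expand $(I-\Lambda)^L$. Let $W_U$ be the sum of the terms whose set of indices is exactly $U$. By inclusion and exclusion,
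$$
W_U=\sum_{T\subset U}(-1)^{|U\setminus T|}A_T^L.
$$
Since $\|A_T\|$ increases with $T$, we have $\|W_U\|\le2^ms^L$ for $|U|\le m$. For $|U|>m$, Lemma 2 and $Jp^{m+1}\to0$ give $\|W_U\|=o_P(1)$. Thus $(1-\widehat\lambda)^L\le2^{n+m}s^L+o_P(1)$. Since $L$ is arbitrary and $s\le1$,
$$
1-\widehat\lambda\le s+o_P(1).
$$

Outside an event of vanishing probability, $\widehat\lambda\le t$ therefore implies that there are a set $T$ of size $m$ and a unit $b\in\Omega$ with
$$
\langle b,(I-A_T)b\rangle=\operatorname{tr}\{bZ(T)b'\}+\sum_{i\in T}\|(I-P_i)bz_i\|^2\le2t.
$$
For small $t$ this forces $T$ to be critical. With $a$ as in (21), it also gives $\|b-baa'\|\le C\sqrt t$. The unit vector $u=ba/\|ba\|$ then satisfies
$$
\|(I-P_i)u\|\le C\sqrt t,\qquad i\in T. \tag{22}
$$

*Step 2: reduction to one gene.* There are finitely many critical sets, so consider one of them and label it $T=\{1,\dots,m\}$. Put $M=P_1\cdots P_{m-1}$, $Y=M'M$ and $X=P_m$. By Lemma 2, Lemma 3 applies with $r=p^{m-1}$. If (22) holds, then
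$$
\|Y^{1/2}XY^{1/2}\|=\|MP_m\|^2\ge\|P_1\cdots P_mu\|^2\ge1-C\sqrt t.
$$
Choose $t$ so small that $C\sqrt t\le\tau/(2m)$. Outside a further event of vanishing probability, some gene $j$ satisfies
$$
(P_m)_{jj}\ge1-\tau/m,\qquad\|M\mathbf e_j\|^2\ge1-\tau/m.
$$

Set $v_m=\mathbf e_j$ and $v_i=P_iv_{i+1}$ for $i<m$. By Pythagoras' theorem,
$$
\sum_{i<m}\|v_{i+1}-v_i\|^2=1-\|M\mathbf e_j\|^2\le\tau/m.
$$
The Cauchy–Schwarz inequality gives $\|\mathbf e_j-v_i\|^2\le\tau$. For $i<m$ the vector $v_i$ lies in the range of $P_i$, so $(P_i)_{jj}\ge1-\tau$. Since $(Q_i)_{jj}\ge(P_i)_{jj}$, the event $F_\tau$ occurs. This proves (i).

*Step 3: the probability of $F_\tau$.* The sets $H_i=\{j:(Q_i)_{jj}\ge1-\tau\}$ are independent and exchangeable. Put $w_i=|H_i|/J^{1-1/m}$. Since $(1-\tau)|H_i|\le\operatorname{tr}Q_i$, we have $Ew_i\le c/(1-\tau)+o(1)$. In particular the $w_i$ are tight.

Condition on the $w_i$, and couple the $H_i$ with independent Bernoulli sets of parameters $(w_i+\tau)J^{-1/m}$. By Chebyshev's inequality, each Bernoulli set contains its $H_i$ with probability $1-o(1)$, uniformly for bounded $w_i$. A given gene belongs to all the Bernoulli sets indexed by some critical $T$ with probability at most $\zeta/J$, where
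$$
\zeta=\sum_{T\text{ critical}}\ \prod_{i\in T}(w_i+\tau).
$$
These events are independent across genes. By tightness and Jensen's inequality,
$$
P(F_\tau)\le E(1-e^{-\zeta})+o(1)\le1-e^{-E\zeta}+o(1).
$$
Independence of the $w_i$ gives $E\zeta\le\nu\{c/(1-\tau)+\tau\}^m+o(1)$. Combining this with (i) and letting $\tau\downarrow0$ gives the upper bound in (10).

For the lower bound, $Z(T_q)$ is singular with probability $\nu q^m\{1+O(q)\}$ as $q\to0$. Apply (8) with $q=K/J$ and $t=0$. ∎

**Proof of Theorem 4.** (i) By (9), there is $t>0$ for which $G=\{\widehat\lambda\ge t\}$ has probability tending to one. The rest of this part follows the argument of HWZ.

The vectors $r_i=(I-Q_i)f_i(\boldsymbol x_i)$ are independent. Each has exchangeable coordinates that sum to zero, so $Er_i=0$. The conditional bias $B=1_G\Lambda^{-1}\sum_ir_iz_i'$ therefore satisfies
$$
E\|B\|^2\le d(J-1)\rho^*/t^2.
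$$
Its rows $B_j$ are exchangeable and sum to zero, so $EB_jB_l'=(\delta_{jl}-1/J)E(B'B)/(J-1)$. It follows that
$$
E\langle b,B\rangle^2\le d\rho^*\|b\|^2/t^2,\qquad b\in\Omega.
$$

On $G$, the remainder $\widehat\beta-\beta-B=\Lambda^{-1}\sum_i(I-Q_i)\boldsymbol\varepsilon_iz_i'$ is conditionally centered and normal. Its covariance lies between $\sigma_*^2\Lambda^{-1}\ge\sigma_*^2I$ and $\sigma^{*2}\Lambda^{-1}\le\sigma^{*2}I/t$. Thus the left side of (11) is at most $P(G^c)+\sqrt{d\rho^*}/(t\sigma_*)$, which tends to zero.

For (12), write
$$
\widehat f_i(\boldsymbol x_i)-f_i(\boldsymbol x_i)=-r_i+Q_i\boldsymbol\varepsilon_i-Q_i(\widehat\beta-\beta)z_i.
$$
Restricted to $G$, the three terms have expected squared norms at most $J\rho^*$, $\sigma^{*2}(K^*+1)$ and $E\|B\|^2+\sigma^{*2}K^*/t$. Markov's inequality gives (12).

(ii) Sufficiency is part (i) with $k=m-1$. If (13) fails, pass to a subsequence along which $K\ge cJ^{1-1/m}$ for some $c>0$, and put $q=cJ^{-1/m}$.

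*The model.* Choose a critical set $T$, and label the arrays so that $1\in T$. Take independent uniform intensities, standard normal errors and $\beta=0$. Let $f_1(x)=J^{-1/4}x$ and $f_i=0$ for $i>1$. Put $H_i=\{j:x_{ij}\le q\}$ for $i\in T$, and $H_i=\emptyset$ otherwise.

Use the constant and the bumps of Example 1 at the genes in $H_i$, but add $\delta x$ to each bump on array 1. The number $\delta>0$ will be chosen last. The range of $Q_1$ is then spanned by $\mathbf 1$ and the vectors $\mathbf e_j+\delta\boldsymbol x_1$, $j\in H_1$. For every $\delta$ this model is in $\mathcal M(K)$, and $\rho^*\le J^{1/2}/(J-1)$.

Let $\bar x$ be the mean of $x_{1j}$ over the genes outside $\bigcup_iH_i$. Let $G$ now be the event that $\bigcap_{i\in T}H_i$ consists of a single gene $j_0$ and
$$
\sum_{j\notin\bigcup_iH_i}(x_{1j}-\bar x)^2\ge J/20.
$$
This event does not depend on $\delta$, and $P(G)\to c^me^{-c^m}>0$. We work on $G$.

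*The least squares solution.* Write the parameters as $\theta=(\beta,(g_{ij}))$. The fitted $J\times n$ mean is
$$
\mathcal L\theta+\delta\,\ell(\theta)X.
$$
Here column $i$ of $\mathcal L\theta$ is $\beta z_i+g_{i0}\mathbf 1+\sum_{j\in H_i}g_{ij}\mathbf e_j$, and $\ell(\theta)=\sum_{j\in H_1}g_{1j}$. The matrix $X$ has first column $\boldsymbol x_1$ and zeros elsewhere.

Suppose that $\mathcal L\theta=0$. Then $\beta z_i=0$ for $i\notin T$, so $\beta=ua'$ with $a$ as in (21). For each $i\in T$ the vector $u$ is constant off $H_i$. The sets $H_i$ do not cover all the genes, so $u$ is constant off $j_0$, and $\beta$ determines the $g_{ij}$. The kernel of $\mathcal L$ is thus a line. It is spanned by an element $\theta^\circ$ with
$$
\beta^\circ=-(\mathbf e_{j_0}-\mathbf 1/J)a'/(a'z_1),\qquad\ell(\theta^\circ)=1.
$$

Let $X^\perp$ be the residual of $X$ from the range of $\mathcal L$. On the rows outside $\bigcup_iH_i$, elements of that range have the form $\beta_j'z_i+g_{i0}$. Fitting $X$ on those rows alone, with unrestricted $\beta_j$ and $g_{i0}$, shows that
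$$
\|X^\perp\|_2^2\ge(1-\|z_1\|^2)\sum_{j\notin\bigcup_iH_i}(x_{1j}-\bar x)^2\ge\lambda_1J/20. \tag{23}
$$
Since $X^\perp\ne0$ and $\ell(\theta^\circ)\ne0$, the full parametrization is injective. Hence $\Lambda$ is invertible on $G$.

Let $Y$ be the data matrix and put $\widehat s=\langle Y,X^\perp\rangle/\|X^\perp\|_2^2$. Let $\theta^*$ be the unique minimizer of $\|Y-\widehat sX-\mathcal L\theta\|_2$ subject to $\ell(\theta)=0$. Both are linear in $Y$ and free of $\delta$. The SLSE is exactly
$$
\widehat\theta=\theta^*+(\widehat s/\delta)\,\theta^\circ, \tag{24}
$$
because its fitted mean $\mathcal L\theta^*+\widehat sX$ is the projection of $Y$ onto the span of $X$ and the range of $\mathcal L$.

*Failure of (11) and (12).* Fix $b=va'$, where $v\perp\mathbf 1$ has no zero coordinate. Then $\langle b,\beta^\circ\rangle\ne0$ whatever $j_0$ is. Let $\delta\downarrow0$ with $J$ fixed. By (24),
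$$
|\langle b,\widehat\beta\rangle|/\sigma(b)\to|\widehat s|\,\|X^\perp\|_2.
$$
Given the intensities, $\widehat s\|X^\perp\|_2$ is normal with variance one and mean $J^{-1/4}\|X^\perp\|_2$. By (23), this mean is at least a constant times $J^{1/4}$.

Also, $\widehat s\ne0$ almost surely, so $\|\widehat\beta z_1\|\to\infty$ as $\delta\downarrow0$. The fitted mean does not change, and therefore $\|\widehat f_1(\boldsymbol x_1)\|\to\infty$.

We can consequently choose a nonrandom $\delta=\delta_J$ so small that
$$
|\langle b,\widehat\beta\rangle|/\sigma(b)>J^{1/8}\qquad\text{and}\qquad
\|\widehat f_1(\boldsymbol x_1)-f_1(\boldsymbol x_1)\|^2/J>1
$$
on a subset of $G$ of probability $P(G)-o(1)$. Since $\beta=0$ and $\rho^*+(K^*+1)/J\to0$ in this model, both (11) and (12) fail.

(iii) Here $h=J^{-\gamma+o(1)}$ with $\gamma=1/(2\alpha+1)$. The B-splines form a partition of unity with supports of length $O(h)$. Taking as coefficients the values of $f_i$ at points of these supports gives $\rho^*=O(h^{2\alpha})$.

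If $\alpha>1/(2m-2)$, then $\gamma<1-1/m$, and part (i) applies with $k=m-1$. If $\alpha<1/(2m-2)$, then $(m-1)/m<\gamma<1$, and Theorem 2(iii) with $k=m$ gives $P\{\widehat\lambda=0\}\to1$. ∎
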